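\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\mV{\mathcal{V}}
\def\mM{\mathcal{M}}
\def\mU{\mathcal{U}}
\def\mA{\mathcal{A}}
\def\mB{\mathcal{B}}
\def\mR{\mathcal{R}}
\def\VC{\mathrm{VC}}
\def\prob{\mathbb{P}}

\begin{document}
\title{The description complexity of bounded VC-dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolmogorov proposed to measure information by counting possibilities. Ratsaby extended this to side-information of the form `the target lies in a class of binary functions on $n$ points whose VC-dimension is less than $d$'. The description complexity $\ell$ of this statement is minus the logarithm of the proportion of classes that satisfy it. How large is $\ell$, and how much information does the statement convey? For $k=n-d$ and $\log n\ll k\ll n$ we prove that
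\[
\ell=(1+o(1))\binom{n}{k-1}\ln\frac{en}{k}\cdot\min_{u=0,1,\ldots}\frac{u!\,2^{2^u}}{\beta^u},
\qquad \beta=\frac12\log_2\ln\frac{en}{k}.
\]
We find the order of magnitude of $\ell$ for all $k\ge(1+\varepsilon)\log_2n$, a range which is essentially best possible, and the asymptotic information value for every $d$. These results correct and sharpen Ratsaby's estimates for this property.
\end{abstract}

\section{Introduction}

One of Kolmogorov's three approaches to information \cite{Kol} needs no probability distribution. An unknown object belongs to a finite set $F$, and a message that confines it to a subset $G$ is worth $\log|F|-\log|G|$ bits. (Throughout, $\log$ is to base $2$ and $\ln$ is the natural logarithm.)

In learning problems the message is usually less definite. The learner is told that the target lies in \emph{some} class with a given property, and the class is not named. Ratsaby \cite{Rat} attached two numbers to such a message. Its information value is Kolmogorov's quantity averaged over the classes with the property. Its description complexity measures how rare these classes are. He also introduced the information width, the largest value available at a given complexity, as a standard of comparison.

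The basic example is an upper bound on the Vapnik--Chervonenkis (VC) dimension. Here one is led to a natural counting question: what proportion of the $2^{2^n}$ classes of binary functions on $[n]=\{1,\ldots,n\}$ have VC-dimension less than $d$? Write $\binom n{<d}=\sum_{i<d}\binom ni$, and define $\binom n{\le d}$ likewise. By Sauer's lemma \cite{Sau} such a class has at most $\binom n{<d}$ members, and a Hamming ball attains this bound. The subclasses of one ball make up a proportion $2^{-\binom n{\le n-d}}$ of all classes. One might expect this exponent to be about right. We will see that it is too large by an unbounded factor when $n-d=o(n)$, and we will find the true exponent.

\section{Overview}

The main results of \cite{Rat} are its Theorems 2--5, and the last three of them concern the VC-dimension. Theorem 4 there asserts that for $d>\log n$ the property `VC-dimension less than $d$' conveys about one bit and has a description complexity that tends to zero. This cannot hold in the stated range. For $d=\lceil\sqrt n\,\rceil$, Sauer's lemma already forces the information value to be $n-o(n)$. The derivation replaces the probability that a random class of $q$ functions has dimension at least $d$ by a tiny multiple of $q$, whereas this probability is $1$ once $q>\binom n{<d}$. We therefore start from the definitions of \cite{Rat} and use none of these estimates.

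Our main result, Theorem \ref{main}, gives the description complexity. Theorem \ref{info} gives the information value. The corresponding replacements for Theorems 3 and 5 of \cite{Rat} follow in Remark \ref{others}.

The closest counting results are for small $d$. Alon, Moran and Yehudayoff \cite{AMY} showed that for fixed $d$ the number of classes of dimension $d$ is between $n^{(\Omega(n/d))^d}$ and $n^{(O(n))^d}$. Balogh, M\'esz\'aros and Wagner \cite{BMW} showed that for $d=n^{o(1)}$ the number of those attaining Sauer's bound is $n^{(1+o(1))\binom nd}$. Ycart and Ratsaby \cite{YR} studied the size at which a random class typically reaches a given dimension. For $d$ well above $n/2$ the logarithm of the number of classes is $(1-o(1))2^n$, and the description complexity is the much smaller amount by which it falls short of $2^n$. We know of no earlier determination of its order of magnitude in this range.

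Several ideas in the proofs are borrowed. Down-shifting was applied to traces by Alon \cite{Alo} and Frankl \cite{Fra}. The description by subcubes of the complement is that of the reverse Sauer inequality, see \cite{BR}. Explaining a rare event by a small planted set is the viewpoint of Harel, Mousset and Samotij \cite{HMS}. We select this set by the maximality argument used for dense distributions \cite{GLMWZ} and spread families \cite{ALWZ}. Lemma \ref{cont} is an elementary instance of the container method \cite{BMS,ST}. The main new steps are the construction in Lemma \ref{upper} and the matching extremal inequality in Lemma \ref{weight}.

\section{Combinatorial formulation of information}

Let $F=\{0,1\}^{[n]}$. A \emph{class} is a subset of $F$ and a \emph{property} $\mM$ is a non-empty collection of classes. The input $x_\mM$ announces that the target lies in some class of $\mM$.

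\begin{definition}[\cite{Rat}]
The information value and the description complexity of $x_\mM$ are
\[
I(x_\mM:F)=n-\frac1{|\mM|}\sum_{G\in\mM,\ G\ne\emptyset}\log|G|,
\qquad \ell(x_\mM)=2^n-\log|\mM|.
\]
The information width $I^*(l)$ is the largest information value of an input of complexity $l$. The efficiency of $x$ is $\eta_F(x)=I(x:F)/I^*(\ell(x))$.
\end{definition}

The width is attained by taking the required number of classes in order of increasing size \cite[Theorem 1]{Rat}.

\section{Binary function classes}

A class $G$ \emph{shatters} $E\subseteq[n]$ if its restrictions to $E$ include all $2^{|E|}$ patterns. The largest size of a shattered set is $\VC(G)$. For $1\le d\le n$ let $\mV_d$ consist of the classes that shatter no $d$-set, that is, those with $\VC(G)<d$.

Parameters may depend on $n$, and limits are taken as $n\to\infty$. We write $a\approx b$ if $a/b\to1$ and $a\ll b$ if $a/b\to0$. Put $k=n-d$ and, when $k\ge1$,
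\begin{equation}\label{par}
\Lambda=\ln\frac{en}k,\qquad \beta=\frac12\log\Lambda,\qquad
\Gamma=\max_{u=0,1,\ldots}\frac{\beta^u}{u!\,2^{2^u}}.
\end{equation}

\begin{theorem}\label{main}
The description complexity $\ell=\ell(x_{\mV_d})$ behaves as follows.
\begin{enumerate}
\item[(a)] If $\log n\ll k\ll n$ then
\[
\ell\approx\binom n{k-1}\frac\Lambda\Gamma .
\]
\item[(b)] If $k\ge n/2-o(n)$ then $\ell\approx\binom n{\le k}$.
\item[(c)] For every $\varepsilon>0$ there are $c_1,c_2>0$ such that, for large $n$ and all $k\ge(1+\varepsilon)\log n$,
\[
c_1\binom n{<k}\frac\Lambda\Gamma\le\ell\le c_2\binom n{<k}\frac\Lambda\Gamma .
\]
\item[(d)] If $k\le\log n-1$ then $\ell\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
In (a) we have $\Gamma=(\log\Lambda)^{(1+o(1))\log\log\log\Lambda}$, see (\ref{gam}) below. The exponent $\binom n{\le k}$ given by a Hamming ball exceeds $\ell$ by a factor of $(n/k)^{1-o(1)}$. Part (d) shows that $1+\varepsilon$ in (c) cannot be replaced by $1-\varepsilon$.
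\end{remark}

The next result gives the information value.

\begin{theorem}\label{info}
For every sequence $d=d_n$ with $1\le d\le n$,
\[
I(x_{\mV_d}:F)\approx n+1-\log\binom n{<d}.
\]
If $d\ge n/2-o(n)$ then the difference between the two sides tends to zero, and $\log|\mV_d|\approx\binom n{<d}$.
\end{theorem}

\begin{remark}\label{others}
The complementary property has $\ell(x_{\mV_d^c})=-\log(1-2^{-\ell})$. Hence $-\log\ell(x_{\mV_d^c})\approx\ell$ in cases (a)--(c).

Let $\mV_d(S_m)$ require in addition that all members of the class agree with a labeled sample $S_m$ on $m\le n-d$ distinct points. Deleting these points identifies $\mV_d(S_m)$ with the property $\mV_d$ on $n-m$ points. If the latter has value $I'$ and complexity $\ell'$, then
\[
I(x_{\mV_d(S_m)}:F)=m+I',\qquad \ell(x_{\mV_d(S_m)})=2^n-2^{n-m}+\ell' .
\]
So both theorems carry over whenever $n-m\to\infty$.
\end{remark}

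\section{Comparison}

The two measures change their behavior at different places. By Theorem \ref{info} and the central limit theorem, the information value tends to $1$ exactly when $(d-n/2)/\sqrt n\to\infty$. The complexity stays superpolynomial in $n$ until $d$ is within $(1+\varepsilon)\log n$ of $n$. Between these two points the property is extremely rare and yet is worth a single bit.

Let us compare with the width near the first point. Suppose $(2d-n)/\sqrt n\to c$ and put $p=\Phi(c)$, where $\Phi$ is the standard normal distribution function. Theorem \ref{info} gives $I(x_{\mV_d}:F)\to1-\log p$ and $\log|\mV_d|\approx p2^n$. Let $h$ be the binary entropy function on $[0,1/2]$. There are $2^{(h(q)+o(1))2^n}$ classes of size at most $q2^n$. Hence, for any fixed $\varepsilon>0$, all but a proportion $2^{-\Omega(2^n)}$ of the $|\mV_d|$ smallest classes have size within $\varepsilon2^n$ of $h^{-1}(p)2^n$. It follows that
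\[
\eta_F(x_{\mV_d})\to\frac{1-\log p}{-\log h^{-1}(p)} .
\]
At $d=n/2$ this is about $0.63$.

\section{Conclusions}

For $\log n\ll n-d\ll n$, a bound on the VC-dimension is not obtained most cheaply by forcing the class into one extremal class. It is asymptotically optimal to exclude a much smaller set of functions and leave the rest to chance.

Some cases remain open. We obtain the order of $\ell$ but not its leading constant when $k/\log n$ tends to a constant greater than $1$, and when $k/n$ tends to a constant in $(0,1/2)$. We do not describe the transition inside the window $k=(1+o(1))\log n$. The proofs occupy the rest of the paper.

\section{Technical results}

\subsection{Random class generation}

Identify functions with subsets of $[n]$, which we also call \emph{points}. A \emph{direction} is a $k$-subset $S$ of $[n]$. The \emph{$S$-cubes} are the sets
\[
C(S,B)=\{B\cup A:A\subseteq S\},\qquad B\subseteq[n]\setminus S.
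\]
They partition $F$. Let $H$ contain each point independently with probability $1/2$, so that $G=F\setminus H$ is a uniformly random class. The set $[n]\setminus S$ is not shattered by $G$ exactly when $H$ contains an $S$-cube. Therefore
\[
\ell=-\log\prob(\mU),\qquad \mU=\{H\text{ contains an $S$-cube for every direction }S\}.
\]

We use three standard facts. Harris's inequality \cite{Har} states that under a product measure on a discrete cube two increasing events, or two decreasing events, are non-negatively correlated. A binomial variable with mean $\lambda$ is at most $\lambda/2$ with probability at most $e^{-\lambda/8}$ (Chernoff). The number of heads in $N$ fair tosses is at most $N/2-\varepsilon N$ with probability at most $e^{-2\varepsilon^2N}$ (Hoeffding).

In Sections \ref{secup}--\ref{seclow} we assume that $n$ is large and
\begin{equation}\label{range}
k\ll n,\qquad \theta\equiv\limsup\frac{\log n}k<1 .
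\end{equation}
Then $\Lambda,\beta\to\infty$ and $\Lambda\le\log n\le k$. Put
\[
D=\binom nk,\qquad M=\binom n{k-1},\qquad\text{so that}\qquad \frac DM\approx\frac nk=e^{\Lambda-1}.
\]
The ratio of consecutive terms in the definition of $\Gamma$ is $\beta/((u+1)2^{2^u})$. A maximizing $u$ therefore satisfies $u2^{2^{u-1}}\le\beta\le(u+1)2^{2^u}$, and so
\begin{equation}\label{gam}
2^{2^u}\le\beta^2,\qquad u=\log\log\beta+O(1),\qquad \Gamma=\beta^{\log\log\beta+O(1)} .
\end{equation}
In particular $1\ll\Gamma\ll2^{\sqrt\beta}\ll\Lambda$.

\subsection{The upper bound}\label{secup}

We plant in $H$ a small set that contains many almost complete cubes in every direction.

\begin{lemma}\label{upper}
We have $\ell\le(1+o(1))\Lambda M/\Gamma$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and let $u$ attain the maximum in (\ref{par}). Put
\[
b=\lfloor2\beta-\sqrt\beta\rfloor,\qquad \tau=\Lambda2^{2^u-b},\qquad
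\pi=\frac1M\binom{b+u}u\binom{n-b-u}{k-1-u}.
\]
Since $\Lambda=2^{2\beta}$, (\ref{gam}) gives $2^{\sqrt\beta}\le\tau\le\Lambda$. The number $\pi$ is the probability that a uniformly random $(b+u)$-subset of $[n]$ meets a given $(k-1)$-set in exactly $u$ elements.

Draw $t=\lceil(1+\varepsilon)\tau/\pi\rceil$ such subsets $K_1,\ldots,K_t$ independently. Define
\[
\nu(X)=|\{i:|X\cap K_i|\ge u\}|,\qquad \mR=\{X\subseteq[n]:|X|<k,\ \nu(X)<\tau\}.
\]
If $|X|=k-1$ then $\nu(X)$ is binomial with mean at least $(1+\varepsilon)\tau$. By Chebyshev's inequality, $X\in\mR$ with probability $O(1/\tau)$. The smaller sets number only $O(Mk/n)=O(M/\tau)$. We may therefore fix the $K_i$ so that $|\mR|=O(M/\tau)$.

Let $P_i=\{X\subseteq[n]:|X\setminus K_i|\le k-1-u\}$. As $k\ll n$, we have $|P_i|\approx2^{b+u}\binom{n-b-u}{k-1-u}$. Also $\binom{b+u}u\approx(2\beta)^u/u!$, because $u\ll\sqrt\beta$. Hence
\[
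\sum_{i=1}^t|P_i|\approx(1+\varepsilon)\frac{\tau2^{b+u}M}{\binom{b+u}u}\approx(1+\varepsilon)\frac{\Lambda M}\Gamma .
\]
Take as \emph{pieces} the sets $P_1,\ldots,P_t$ and $\lceil2\Lambda\rceil$ copies of $\mR$. The copies have total size $O(\Lambda M/\tau)\ll\Lambda M/\Gamma$.

The number of pieces is $O(\Lambda M)=e^{o(n)}$. By Hoeffding's bound, a maximal set of points at mutual Hamming distance more than $n/4$ has at least $e^{n/8}$ elements. Translate each piece, by symmetric difference, by a different one of these points, and let $P$ be the union. Then $|P|\le(1+\varepsilon+o(1))\Lambda M/\Gamma$. All the cubes named below lie within distance $k+b+u<n/8$ of $\emptyset$. So cubes belonging to different pieces become disjoint after translation.

Condition on $P\subseteq H$ and fix a direction $S$. We check that $H$ contains no $S$-cube with probability at most $e^{-\Lambda}$.
\begin{itemize}
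\item If $|S\cap K_i|>u$ for some $i$, then $C(S,\emptyset)\subseteq P_i$ and the probability is zero.
\item Suppose $|S\cap K_i|=u$ for at least $\tau$ indices $i$. Each such $i$ gives $2^b$ cubes $C(S,B)$ with $B\subseteq K_i\setminus S$. A point $B\cup A$ of such a cube is outside $P_i$ only if $A\supseteq S\setminus K_i$, and there are $2^u$ such points. The probability is at most $(1-2^{-2^u})^{\tau2^b}\le e^{-\Lambda}$.
\item Otherwise $\nu(S)<\tau$, so all proper subsets of $S$ are in $\mR$. Each copy of $\mR$ gives a cube with one point missing. The probability is at most $2^{-2\Lambda}\le e^{-\Lambda}$.
\end{itemize}
Harris's inequality now gives $\prob(\mU)\ge2^{-|P|}(1-e^{-\Lambda})^D$. Thus $\ell\le|P|+O(M)$. The lemma follows since $\Gamma\ll\Lambda$ and $\varepsilon$ is arbitrary.
\end{proof}

\subsection{Almost complete cubes}

A \emph{down-set} is a family closed under taking subsets. A down-set with $j$ members has no member of size more than $\log j$. If $W$ is a down-set then $|C(S,B)\setminus W|$ is non-decreasing in $B$. The following lemma reduces our extremal problems to down-sets.

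\begin{lemma}\label{shift}
For any $P,W\subseteq F$ there are down-sets $P^*,W^*$ with $|P^*|=|P|$ and $|W^*|=|W|$ such that the following holds. For every direction $S$ and all non-negative, non-increasing, convex functions $\phi,\psi$ on $\{0,1,\ldots\}$,
\[
\sum_C\phi(|C\setminus P|)\,\psi(|C\setminus W|)\le\sum_C\phi(|C\setminus P^*|)\,\psi(|C\setminus W^*|),
\]
where $C$ runs over the $S$-cubes.
\end{lemma}

\begin{proof}
The shift at $i$ replaces each member $X\ni i$ of a family by $X\setminus\{i\}$, unless that set is already a member. Apply shifts to $P$ and $W$ simultaneously until no shift changes either. The process ends with two down-sets, so it suffices to consider one shift.

If $i\in S$, no term changes. If $i\notin S$, pair $C(S,B)$ with $C(S,B\cup\{i\})$ for $B\not\ni i$, and identify both cubes with the power set of $S$. If their parts outside $P$ are $E_0,E_1$, then after the shift they are $E_0\cap E_1$ and $E_0\cup E_1$. Let $\phi_0,\phi_1$ be the two values of $\phi$ before the shift and $\phi_0',\phi_1'$ the values after it. Convexity and monotonicity give
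\[
\phi_0'+\phi_1'\ge\phi_0+\phi_1,\qquad \phi_0'-\phi_1'\ge|\phi_0-\phi_1|.
\]
The same holds for $\psi$. Now use the identity
\[
2(\phi_0\psi_0+\phi_1\psi_1)=(\phi_0+\phi_1)(\psi_0+\psi_1)+(\phi_0-\phi_1)(\psi_0-\psi_1).\qedhere
\]
\end{proof}

Write $x_+=\max\{x,0\}$. Taking $\phi=1$ and $\psi(j)=(1-j)_+$ shows that if $W$ contains an $S$-cube then $S\in W^*$. This recovers the known fact \cite{BR} that
\begin{equation}\label{rev}
W\text{ contains cubes in at most }|W|\text{ directions.}
\end{equation}

We will count the cubes $C(S,B)$ by their \emph{tops} $S\cup B$. For a down-set $W$, let $f_W(Y)$ be the number of directions $S\subseteq Y$ with $S\notin W$. Part (iii) of the next lemma is an estimate of a standard kind.

\begin{lemma}\label{count}
\begin{enumerate}
\item[(i)] Let $W$ be a down-set, $S\notin W$ a direction and $B\subseteq[n]\setminus S$. Then $\mA=\{A\subseteq S:(S\cup B)\setminus A\notin W\}$ is a down-set of size $j=|C(S,B)\setminus W|\ge1$, and
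\[
f_W(S\cup B)\le\sum_{A\in\mA}\binom{|B|}{|A|}\le j(|B|+1)^{\log j}.
\]
\item[(ii)] Let $P\subseteq F$, $1\le t\le k$ and $\delta>0$. The cubes $C$, of all directions, with $|C\setminus P|\le(1-\delta)\binom kt$ have at most $\delta^{-1}|P|\binom nt/\binom kt$ distinct tops.
\item[(iii)] Let $m,s>0$. A down-set with at most $2^m$ members has at most $2^me^{-2s^2/m}$ members of size at least $m/2+s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first assertion holds because supersets of non-members of $W$ are non-members. Let $S'\subseteq S\cup B$ be a direction outside $W$ and put $A=S\setminus S'$. Then $(S\cup B)\setminus A\supseteq S'$, so $A\in\mA$. Moreover $S'$ is determined by $A$ and the $|A|$-subset $S'\cap B$ of $B$. Finally $|A|\le\log j$.

(ii) Each such top gives at least $\delta\binom kt$ members of $P$ on deleting $t$ elements. A member of $P$ arises in this way from at most $\binom nt$ sets.

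(iii) Let $z\ge1$ and $p=\log(1+z)\ge1$. We claim that $\sum_{B\in\mB}z^{|B|}\le|\mB|^p$ for every down-set $\mB$. This is clear for an empty ground set. Otherwise suppose that $x$ members avoid a given element and $y\le x$ members contain it. By induction the sum is at most $x^p+zy^p$. Convexity gives $(x+y)^p-x^p\ge(2y)^p-y^p=zy^p$, which proves the claim. With $z=e^{4s/m}$, the number to be estimated is at most
\[
(1+z)^mz^{-m/2-s}=2^m\cosh^m(2s/m)\,e^{-4s^2/m}\le2^me^{-2s^2/m}.\qedhere
\]
\end{proof}

The first application is a rough bound. It will let us ignore cubes with many missing points.

\begin{lemma}\label{rough}
Fix $0<\gamma<1$ and let $|P|\le\Lambda M$. For all but $o(D)$ directions $S$ the following holds for every $j\ge1$: the number of $S$-cubes with $j$ points outside $P$ is at most $2^{\gamma(\Lambda+j)+j(\log n)/k}$.
\end{lemma}

\begin{proof}
The bound is trivial for $j\ge n/\gamma$, so let $j<n/\gamma$. Apply Lemma \ref{shift} with $W=P$, $\phi(x)=(j+1-x)_+$ and $\psi=1$. The number in question is at most $(j+1)|\mB(S,j)|$, where
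\[
\mB(S,j)=\{B\subseteq[n]\setminus S:|C(S,B)\setminus P^*|\le j\}
\]
is a down-set. Put $b=\lceil\gamma(\Lambda+j)/2+j(\log n)/k\rceil$. Let $q_j$ be the number of directions $S\notin P^*$ with $|\mB(S,j)|\ge2^b$. Since $|P^*|=o(D)$ and $2(j+1)\le2^{\gamma(\Lambda+j)/2}$, it suffices to show that $\sum_jq_j=o(D)$.

Let $t\ge1$ be least with $(1+\gamma/4)j\le\binom kt$. By (\ref{range}) we have $\binom k{\lfloor k/2\rfloor}\ge2^k/(k+1)\gg n$, so $t$ exists and $t\le k/2$. If $t\ge2$ then $(t-1)k\le\binom k{t-1}<(1+\gamma/4)j$. In every case, therefore,
\[
n^{t-1}\le2^{j(\log n)/k+\gamma j/4}.
\]
For each of the $q_j$ directions choose a down-set of exactly $2^b$ members inside $\mB(S,j)$. These members have size at most $b$. We obtain $q_j2^b$ cubes, and by Lemma \ref{count}(i) at most $j(b+1)^{\log j}$ of them share a top. By Lemma \ref{count}(ii) the number of tops is $O(|P|(n/k)n^{t-1})=O(\Lambda Dn^{t-1})$. As $b=O(\Lambda+j)$, this gives
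\[
q_j\le D\,2^{-\gamma(\Lambda+j)/4+O(\log^2(\Lambda+j))}
\]
uniformly in $j$. The sum over $j$ is $o(D)$ because $\Lambda\to\infty$.
\end{proof}

From now on let
\[
\psi(0)=2,\qquad \psi(j)=-\ln(1-2^{-j})=\sum_{i\ge1}\frac{2^{-ij}}i\quad(j\ge1).
\]
This function is positive, decreasing and convex. For $j\ge1$ we have $2^{-j}\le\psi(j)\le2^{1-j}$, and $2^j\psi(j)\to1$ as $j\to\infty$. The second application is sharp and explains the factor $\Gamma$.

\begin{lemma}\label{weight}
Fix $a,\rho\in(0,1)$. Let $P,W\subseteq F$ with $|W|=o(D)$. Suppose that for all but $o(D)$ directions $S$,
\[
\sum_{C:\,|C\setminus P|\le\rho^2k}\psi(|C\setminus W|)\ge a\Lambda,
\]
where $C$ runs over $S$-cubes. Then $|P|\ge((1-\rho)^2a-o(1))\Lambda M/\Gamma$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{shift} with $\phi(x)=(1-x/(\rho k))_+$. Put $a_1=(1-\rho)a$ and $f=f_{W^*}$. Consider one of the $(1-o(1))D$ directions $S$ that satisfy the hypothesis and are not in $W^*$. Give $B\subseteq[n]\setminus S$ the weight $\psi(j_B)\le1$, where $j_B=|C(S,B)\setminus W^*|\ge1$.

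The down-set $\{B:|C(S,B)\setminus P^*|\le\rho k\}$ has total weight at least $a_1\Lambda$. Delete maximal members one at a time to reach a down-set $\mB_S$ whose weight is between $a_1\Lambda$ and $a_1\Lambda+1\le\Lambda$. For every real $x\ge1$,
\begin{equation}\label{level}
\{B\in\mB_S:j_B\le x\}\text{ is a down-set with at most }2^x\Lambda=2^{x+2\beta}\text{ members.}
\end{equation}
We claim that, uniformly in $S$, all but $o(\Lambda)$ members $B$ of $\mB_S$ satisfy
\begin{equation}\label{key}
\psi(j_B)\,f(S\cup B)\le(1+o(1))\Gamma .
\end{equation}

Write $j=j_B$ and suppose first that $j\ge\beta^{1/3}$. By (\ref{level}) we have $|B|+1\le j+2\beta+1\le4j^3$. Lemma \ref{count}(i) bounds the left side of (\ref{key}) by $2^{1-j}j(4j^3)^{\log j}$, which tends to zero.

Now suppose $j<\beta^{1/3}$ and put $\beta'=\beta+2\beta^{3/4}$. Apply Lemma \ref{count}(iii) to (\ref{level}) with $m=2\beta+\beta^{1/3}$ and $s=\beta^{3/4}$. The number of such $B$ with $|B|>\beta'$ is at most
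\[
\Lambda\,2^{\beta^{1/3}}e^{-2\sqrt\beta/3}=o(\Lambda).
\]
These are the permitted exceptions, so let $|B|\le\beta'$. Take $\mA$ as in Lemma \ref{count}(i). Let $v$ be the largest size of a member of $\mA$, and let $r$ be the number of members of that size. Then $j\ge2^v+r-1$, so $v\le\log\beta$ and $(\beta'/\beta)^v\to1$. Separating the members of size $v$ from the others, we get
\[
f(S\cup B)\le\Bigl(r+\frac{jv}{\beta'}\Bigr)\frac{(\beta')^v}{v!}\le(1+o(1))\,r\,\frac{\beta^v}{v!}.
\]
Since $r\le2^{r-1}$ we have $r2^{-j}\le2^{-2^v}$, and hence
\[
2^{-j}f(S\cup B)\le(1+o(1))\frac{\beta^v}{v!\,2^{2^v}}.
\]
If $j\ge\sqrt{\log\beta}$ then $\psi(j)\approx2^{-j}$, and (\ref{key}) follows from the definition of $\Gamma$. Otherwise $v\le\frac12\log\log\beta$. The left side of (\ref{key}) is then at most $3\beta^v$, which is $o(\Gamma)$ by (\ref{gam}). This proves the claim.

Among the cubes $C(S,B)$ with $S$ as above and $B\in\mB_S$, at most $f(Y)$ have top $Y$. By the claim, the number of distinct tops is at least
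\[
\sum_S\sum_{B\in\mB_S}\frac1{f(S\cup B)}\ge(1-o(1))\frac{a_1\Lambda D}\Gamma .
\]
By Lemma \ref{count}(ii) with $t=1$, it is at most $|P|n/((1-\rho)k)$. Since $Dk/n\approx M$, the lemma follows.
\end{proof}

\subsection{The lower bound}\label{seclow}

\begin{lemma}\label{lower}
Fix $\sigma\in(\theta,1)$, $a\in(0,1]$ and $\rho\in(0,1)$. Suppose that $J=2a\Lambda/(\sigma-\theta)$ is at most $\rho^2k$ for large $n$. Then
\[
\ell\ge\bigl((1-\sigma)(1-\rho)^2a-o(1)\bigr)\Lambda M/\Gamma .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the planted set.} Choose $P\subseteq F$ to maximize $2^{\sigma|P|}\,\prob(\mU,\ P\subseteq H)$, and write $\prob_P$ for probability conditioned on $P\subseteq H$. Comparison with the empty set gives $2^{-\ell}\le2^{-(1-\sigma)|P|}\prob_P(\mU)$. Thus
\begin{equation}\label{plant}
(1-\sigma)|P|\le\ell,\qquad \prob_P(\mU)\ge2^{-\ell}.
\end{equation}
Comparison with $P\cup C$ gives, for every cube $C$,
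\begin{equation}\label{spread}
\prob_P(C\subseteq H\mid\mU)\le2^{-\sigma|C\setminus P|}.
\end{equation}
By Lemma \ref{upper}, both $\ell$ and $|P|$ are $o(\Lambda M)$.

\emph{Step 2: light cubes.} Call a cube $C$ \emph{light} if $|C\setminus P|\le J$. Say that a direction $S$ \emph{fails} if $H$ contains no light $S$-cube. Apply Lemma \ref{rough} with a sufficiently small fixed $\gamma$, and call the $(1-o(1))D$ directions that satisfy its conclusion \emph{good}.

If $\mU$ holds and $S$ fails, then $H$ contains an $S$-cube that is not light. So by (\ref{spread}), every good $S$ satisfies
\[
\prob_P(S\text{ fails}\mid\mU)\le\sum_{j>J}2^{\gamma\Lambda-(\sigma-\theta-2\gamma)j}=O(2^{-3a\Lambda/2})\le e^{-a\Lambda}.
\]
Let $Z$ be the number of good directions that fail. Markov's inequality and (\ref{plant}) give
\begin{equation}\label{few}
\prob_P(Z\le2e^{-a\Lambda}D)\ge2^{-\ell-1}.
\end{equation}

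\emph{Step 3: a supply of directions that are likely to fail.} By (\ref{plant}) it suffices to prove that $|P|\ge((1-\rho)^2a-o(1))\Lambda M/\Gamma$. Suppose this is false. Then there are constants $0<a''<a'<a$ such that $|P|\le(1-\rho)^2a''\Lambda M/\Gamma$ along a subsequence, to which we restrict $n$.

Put $s=\lfloor D/\Lambda^2\rfloor$ and note that $|P|+sJ=o(D)$. For large $n$ the following holds. Given any $W$ with $|W|\le|P|+sJ$ and any list of at most $s$ directions, there is a good direction $S$, not on the list, such that $W$ contains no $S$-cube and
\begin{equation}\label{low}
\sum_{\text{light $S$-cubes }C}\psi(|C\setminus W|)<a'\Lambda .
\end{equation}
Indeed, by (\ref{rev}) the requirements other than (\ref{low}) exclude only $o(D)$ directions. If the assertion were false for infinitely many $n$, then Lemma \ref{weight}, with $a'$ in place of $a$, would contradict our bound on $|P|$.

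\emph{Step 4: exposure.} Work under $\prob_P$, start with $W=P$, and perform $s$ rounds. In each round choose, by a fixed rule, a previously unused direction $S$ as in Step 3. Go through the light $S$-cubes in a fixed order, asking only whether $C\subseteq H$. At the first positive answer add $C$ to $W$ and end the round. If there is no positive answer then $S$ fails. A round adds at most $J$ points to $W$, so all $s$ rounds can be carried out.

A history of the earlier rounds is the intersection of $\{W\subseteq H\}$ with a decreasing event. Given $W\subseteq H$ the other points are independent, and the event that $S$ fails is also decreasing. The $S$-cubes are disjoint. So by Harris's inequality and (\ref{low}), the probability that $S$ fails, given the history, is at least
\[
\prod_{\text{light $S$-cubes }C}\bigl(1-2^{-|C\setminus W|}\bigr)\ge e^{-a'\Lambda}.
\]
Hence $Z$ stochastically dominates a binomial variable with $s$ trials and mean $\lambda=se^{-a'\Lambda}$. Since $a'<a\le1$, we have
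\[
\lambda\gg e^{-a\Lambda}D\qquad\text{and}\qquad
\lambda\approx Me^{(1-a')\Lambda-1}/\Lambda^2\gg\Lambda M\gg\ell+1 .
\]
Chernoff's bound now shows that the probability in (\ref{few}) is at most $e^{-\lambda/8}<2^{-\ell-1}$. This is a contradiction.
\end{proof}

\subsection{Proofs of the theorems}

We now drop assumption (\ref{range}). One more lemma is needed for the remaining values of $d$.

\begin{lemma}\label{cont}
Let $n$ be large and $d\ge n/3$. There is a collection of at most $2^{(2/n)\binom nd}$ classes, each of size $\binom n{\le d+3}$, such that every class in $\mV_d$ is contained in one of them.
\end{lemma}

\begin{proof}
If $d+3\ge n$, take $F$ alone. Otherwise select each $d$-subset of $[n]$ independently with probability $n^{-2}$. The probability that some $(d+4)$-set contains no selected set is at most $2^n\exp(-d^4/(24n^2))=o(1)$. By Markov's inequality, we can therefore fix at most $2n^{-2}\binom nd$ sets of size $d$ such that every $(d+4)$-set contains one of them.

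For each way of forbidding one pattern on each of these sets, take the class of all functions that avoid the forbidden patterns. There are at most $2^{(2/n)\binom nd}$ ways, and every class in $\mV_d$ lies in one of the resulting classes. These classes shatter no $(d+4)$-set, so by Sauer's lemma they have at most $\binom n{\le d+3}$ members. Enlarge them to this size.
\end{proof}

The subclasses of a Hamming ball, Sauer's lemma and Lemma \ref{cont} give
\begin{gather}
\binom n{<d}\le\log|\mV_d|\le(n+1)\binom n{<d}\qquad\text{for all }d,\label{triv}\\
\binom n{\le k-4}-\frac2n\binom nk\le\ell\le\binom n{\le k}\qquad\text{for }d\ge n/3.\label{mid}
\end{gather}
Also $\binom n{j-1}/\binom nj\ge1-o(1)$ whenever $n/2-o(n)\le j\le n$. Such a coefficient $\binom nj$ is therefore negligible compared with the sum of the preceding ones. So for each fixed integer $i$,
\begin{equation}\label{flat}
\binom n{\le r+i}\approx\binom n{\le r}\qquad\text{if }r\ge n/2-o(n).
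\end{equation}

\subsubsection{Proof of Theorem \ref{main}}

(a) The upper bound is Lemma \ref{upper}. Here $\theta=0$ and $\Lambda\ll k$. So Lemma \ref{lower} applies with $a=1$ and with arbitrarily small fixed $\sigma$ and $\rho$, which gives the matching lower bound.

(b) For $d\ge n/3$ combine (\ref{mid}) and (\ref{flat}). For $d<n/3$, (\ref{triv}) gives $\ell\approx2^n\approx\binom n{\le k}$.

(c) If no such constants exist, there is a sequence of pairs $(n,k)$ along which the ratio of $\ell$ to $\binom n{<k}\Lambda/\Gamma$ tends to $0$ or to $\infty$. We may assume that $k/n\to\kappa$.

If $\kappa=0$ then (\ref{range}) holds and $\binom n{<k}\approx M$. Lemma \ref{upper} bounds the ratio above. Lemma \ref{lower} bounds it away from zero on taking $\sigma=(1+\theta)/2$, $\rho=1/2$ and $a=(1-\theta)/16$, for which $J=\Lambda/4\le k/4$.

If $\kappa>0$ then $\Lambda/\Gamma$ is bounded away from $0$ and $\infty$. For $\kappa<1/2$, both bounds in (\ref{mid}) have the order of $\binom nk$, and so does $\binom n{<k}$. For $\kappa\ge1/2$, part (b) and (\ref{flat}) give $\ell\approx\binom n{<k}$. Each case contradicts the choice of the sequence.

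(d) Here $2^k\le n/2$. For a given $S$, the probability that $H$ contains no $S$-cube is
\[
(1-2^{-2^k})^{2^{n-k}}\le\exp(-2^{n/2}/n).
\]
There are at most $2^n$ directions, so $\prob(\mU)\to1$. \hfill$\blacksquare$

\subsubsection{Proof of Theorem \ref{info}}

Put $N=\binom n{<d}$. By passing to subsequences we may assume that $d/n$ converges.

Suppose the limit is less than $1/2$, so that $n-\log N$ has order $n$. Every class in $\mV_d$ has at most $N$ members. At most $(2^n+1)^{N/(2n+2)}\le2^{N/2}$ classes have at most $N/(2n+2)$ members. By (\ref{triv}) such classes form a proportion at most $2^{-N/2}$ of $\mV_d$. Hence $I(x_{\mV_d}:F)=n-\log N+O(\log n)$, which suffices.

Now suppose $d\ge n/2-o(n)$. By (\ref{flat}), $N'=\binom n{\le d+3}\approx N$. Lemma \ref{cont} supplies $2^{o(N)}$ classes of size $N'$, and together with (\ref{triv}) this gives $\log|\mV_d|\approx N$. Fix $\varepsilon>0$. By Hoeffding's bound, the number of $G\in\mV_d$ whose size differs from $N'/2$ by more than $\varepsilon N'$ is at most
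\[
2^{o(N)}\,2^{N'+1}e^{-2\varepsilon^2N'}\le e^{-\varepsilon^2N}|\mV_d|.
\]
Each term $\log|G|$ lies between $0$ and $n$, and $ne^{-\varepsilon^2N}\to0$. Since $\varepsilon$ is arbitrary, the average of these terms is $\log(N/2)+o(1)$. Thus $I(x_{\mV_d}:F)=n+1-\log N+o(1)$. As $n+1-\log N\ge1$, the ratio of the two sides also tends to $1$. \hfill$\blacksquare$

\end{document}
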